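# Learning Low-Rank Tensor Product Functions from Random Samples with a Few Generic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression from independent noisy samples when the target is a function of $n$ variables whose functional unfoldings have small nuclear norm. Known efficient methods for degree $D$ need $n^{\Theta(D)}$ operations, or queries, or further assumptions on the target. We show that a random perturbation of rank $O(D)$ of the covariance of Gaussian inputs removes this obstacle. Every polynomial of degree $D$ with spectral penalty at most $R$ is then learned to error $\varepsilon$ in time $(nR/\varepsilon)^{O(1)}D^{O(D)}$. The same algorithm learns every two-layer network of bounded-frequency sinusoids in polynomial time, whatever its width, signs and directions. Without the perturbation, that problem is at least as hard as sparse parity with noise. The rank of the perturbation has optimal order for correlational algorithms. The main tool is a stable, dimension-free form of a classical lemma on linear spaces of matrices.

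## 1 Introduction

Low rank is a standard remedy for the curse of dimensionality in tensor product spaces. Signoretto, De Lathauwer and Suykens [20] brought it into kernel methods by penalizing the singular values of the functional unfoldings of a model. They proved a representer theorem, and their experiments showed large gains over the quadratic penalty. Their work leaves a basic question open: when does a small spectral penalty allow a function of many variables to be learned *efficiently* from *random* samples?

The statistical side of this question is well developed [17]. The computational side is mostly negative. Convex penalties on unfoldings need far more measurements than there are parameters [18]. For tensors of order $D$ there is evidence of a barrier at $n^{D/2}$ samples for all efficient methods [5, 16]. Two-layer networks, which have small penalty, obey superpolynomial statistical query lower bounds under standard Gaussian inputs [12].

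Positive results therefore change the access to the data or restrict the target. Some use queries [6, 10] or copies of a quantum state [4]. Others assume sparse polynomials [1], nondegenerate or randomly perturbed weights [2], or positive output weights [9]. Without such assumptions, the bound of [8] for ReLU networks is exponential in the width.

In this paper the target is arbitrary and the samples are passive. Our assumption concerns the inputs: they are Gaussian, and a fraction of their variance comes from a few latent factors with random loadings. The loadings are independent of the target and carry no information about it. We prove that $9D$ factors make the exponents of $n$, $R$ and $1/\varepsilon$ absolute constants. To our knowledge, no such bound was known for general low-rank functions or for signed networks of unrestricted width.

The closest earlier work is the smoothed analysis of Kalai, Samorodnitsky and Teng [14], who learn decision trees under randomly biased product distributions by growing monomials one variable at a time. Cornacchia, Mikulincer and Mossel [7] treat juntas and single-index models after a random shift. Covariance spikes aligned with a single-index target are studied in [3]. These results concern targets with few relevant monomials or directions, whereas ours may have $n^{\Theta(D)}$ monomials and depend on all directions. We take from [14] the idea of climbing one degree at a time, and from [15, 9] the idea of storing high-order moments in recursively compressed form. The new ingredient is Theorem 3, which controls the error of each step without any condition number.

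Section 2 fixes notation and Section 3 states the main results. Section 4 shows how a few contractions locate a tensor. Section 5 gives the algorithm, Section 6 gives lower bounds, and Section 7 concludes. Proofs are in the Appendix.

## 2 Tensor Product Functions and Their Unfoldings

### 2.1 Preliminaries

We write $[n]=\{1,\dots,n\}$. The Euclidean or Frobenius norm is $\|\cdot\|$, the nuclear norm is $\|\cdot\|_1$, and the operator norm is $\|\cdot\|_{\rm op}$. Constants in $O(\cdot)$ and constants named $C$ are absolute unless stated otherwise. Time counts real arithmetic operations, with Gaussian sampling and the singular value decomposition available at polynomial cost.

For $T\in(\mathbb R^n)^{\otimes j}$ and $0\le l\le j$, let $M_l(T)$ be the matrix whose rows are indexed by the first $l$ modes. A *tensor train* of rank $\rho$ is a representation
$$T(i_1,\dots,i_j)=G_1(i_1)\cdots G_j(i_j)$$
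by matrices of size at most $\rho\times\rho$. Sums, entrywise products and inner products of trains can be computed in polynomial time [19].

Let $\gamma_v=N(0,vI_n)$ and $\gamma=\gamma_1$. Let $h_d$ be the orthonormal Hermite polynomials in one variable, and put $h_\nu(x)=\prod_i h_{\nu_i}(x_i)$. For $f\in L^2(\gamma)$, we write $f_j$ or $[f]_j$ for its projection on the span of $\{h_\nu:|\nu|=j\}$, and $f_{\le D}=\sum_{j\le D}f_j$.

### 2.2 Functional Unfoldings and the Penalty

The space $L^2(\gamma_v)$ is a tensor product of $n$ univariate spaces. For $k\in[n]$, let $M_k^v(f)$ be the integral operator with kernel $f(x_{\le k},x_{>k})$. This is the functional unfolding of [20] for the set $[k]$. For $k=n$ it is the vector $f$ itself. We use the sum of nuclear norms along this chain of sets:
$$\Omega(f)=\sup_{1\le v\le2}\ \sum_{k\in[n]}\|M_k^v(f)\|_1 .$$
A range of variances appears because our inputs, averaged over the loadings, form a mixture of the measures $\gamma_v$. If all the unfoldings have rank at most $r$, then
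$$\Omega(f)\le n\sqrt r\,\sup_{1\le v\le 2}\|f\|_{L^2(\gamma_v)}. \tag{1}$$

### 2.3 Coefficient Tensors

For a word $i\in[n]^j$, let $\nu(i)$ be its vector of letter counts. For $p$ in the span of $\{h_\nu:|\nu|=j\}$, define tensors $\mathsf C(p)$ and $\mathbf h_j(z)$ of order $j$ by
$$\mathsf C(p)(i)=\langle p,h_{\nu(i)}\rangle_\gamma,\qquad \mathbf h_j(z)(i)=h_{\nu(i)}(z)$$
on nondecreasing words, and by zero on all other words. Then $p(z)=\langle\mathsf C(p),\mathbf h_j(z)\rangle$.

For $j\ge1$, let $\mathsf X(p)$ be the tensor whose slices along the first mode are $\mathsf C(\partial_1p),\dots,\mathsf C(\partial_np)$. Since $\partial_kh_\nu=\sqrt{\nu_k}\,h_{\nu-e_k}$, we have
$$\mathsf C(p)=W_j\circ\mathsf X(p). \tag{2}$$
Here $\circ$ is the entrywise product, and $W_j(i)$ equals $\nu(i)_{i_1}^{-1/2}$ on nondecreasing words and zero elsewhere.

Both $W_j$ and $\mathbf h_j(z)$ are explicit trains of rank at most $n(j+1)$. Indeed, while reading a word it suffices to remember the current letter and one counter.

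**Lemma 1.** *For $f\in L^2(\gamma)$ and $0\le l\le j$,*
$$\|M_l(\mathsf C(f_j))\|_1\le(j+1)^2\sum_{k\in[n]}\|M_k^1(f)\|_1 .$$

*Proof.* See Appendix A.1. □

## 3 Learning with Generic Factors

### 3.1 Main Problem Formulation

A target $f:\mathbb R^n\to\mathbb R$ is fixed first. Independent vectors $g_1,\dots,g_K\sim\gamma$ are then drawn once. For $0<\sigma\le1$, put
$$\eta=\sigma/\sqrt K,\qquad B=\eta\,[g_1,\dots,g_K],\qquad \Sigma=I+BB^\top .$$
The learner receives independent pairs $(x,y)$ with
$$x\sim N(0,\Sigma),\qquad \mathbb E[y\mid x]=f(x),\qquad \operatorname{Var}(y\mid x)\le R^2 . \tag{3}$$
Equivalently, $x=B\xi+z$ with independent standard Gaussian vectors $\xi\in\mathbb R^K$ and $z\in\mathbb R^n$. The factors $\xi$ account for about a fraction $\sigma^2/(1+\sigma^2)$ of the total variance.

The learner knows $\Sigma$. We may assume that it knows $B$, because any $n\times K$ square root of $\Sigma-I$, multiplied by a uniformly random orthogonal matrix, has the law of $B$.

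We may also assume that it sees $\xi$ and $z$. To obtain them, draw $\zeta\sim N(0,I-B^\top\Sigma^{-1}B)$ and set
$$\xi=B^\top\Sigma^{-1}x+\zeta,\qquad z=x-B\xi . \tag{4}$$
This produces the correct joint law.

### 3.2 Main Results

Expectations below are over $B$, the training data, the learner's randomness and a test input $x\sim N(0,\Sigma)$. Throughout, $D\ge1$, $K\ge9D$ and $0<\varepsilon\le R/2$.

**Theorem 1** (low-rank polynomials). *There is an algorithm whose sample size and running time are at most*
$$(nR/\varepsilon)^{C}\,(K/\sigma)^{CK} \tag{5}$$
*and which has the following property. For every polynomial $f$ of degree at most $D$ with $\Omega(f)\le R$, it returns a polynomial $\hat f$, evaluable in time (5), such that*
$$\mathbb E\,(\hat f(x)-f(x))^2\le\varepsilon^2 .$$

By Markov's inequality, replacing $\varepsilon$ by $\varepsilon\sqrt\delta$ gives error at most $\varepsilon$ with probability $1-\delta$ over the loadings and the training run.

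The second result concerns networks
$$f(x)=\sum_k a_k\,\phi_k(\langle w_k,x\rangle),\qquad \|w_k\|=1,\quad\sum_k|a_k|\le R,\quad|\phi_k(t)|\le1+|t| . \tag{6}$$
The width is unrestricted. Scales and biases are absorbed into the activations $\phi_k$, which need not be known or equal. Let $\theta_D$ be the largest Gaussian $L^2$ norm of $\phi_k-(\phi_k)_{\le D}$.

**Theorem 2** (two-layer networks). *Let $\sigma\le1/2$. At cost (5), the same algorithm achieves, for every network (6),*
$$\mathbb E\,|\hat f(x)-f(x)|\le\varepsilon+2R\,\theta_D+4R\sqrt{D+1}\,e^{-K/11}.$$
*If $\phi_k(t)=\cos(\lambda_kt+b_k)$ with $|\lambda_k|\le\Lambda$, and $D\ge44\Lambda^2$, then*
$$\big(\mathbb E\,(\hat f(x)-f(x))^2\big)^{1/2}\le\varepsilon+R\,(11\Lambda^2/D)^{D/2}.$$

*Proof of Theorems 1 and 2.* See Appendices A.7 and A.8. □

### 3.3 Some Special Cases

Fix $\sigma\le 1/2$ and take $K=9D$.

**Tensor trains.** Let $f$ have degree at most $D$, unfoldings of rank at most $r$, and norm at most 1 in $L^2(\gamma_v)$ for $1\le v\le2$. By (1), the cost is $(nr/\varepsilon)^{O(1)}D^{O(D)}$. This is polynomial for $D=O(\log n/\log\log n)$. The cores may be arbitrarily ill-conditioned.

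**Multimodal side information.** The model in [20, Section 6.2] is linear in each of several attribute vectors. With $D$ attribute vectors and multilinear rank $(r,\dots,r)$, order the variables group by group. Every unfolding then has rank at most $2r^{\lfloor D/2\rfloor}$. Up to the factor $D^{O(D)}$, the cost is polynomial in the number of Tucker parameters.

**Networks.** Table 1 follows from Theorem 2, with $L=\log(R/\varepsilon)$.

Table 1: Cost of learning the networks (6) to error $O(\varepsilon)$.

| *activation (bounded scale and bias)* | $D$ | *samples and time* |
|---|---|---|
| sinusoid | $O(L/\log L)$ | $(nR/\varepsilon)^{O(1)}$ |
| erf, GELU, Gaussian bump | $O(L)$ | $n^{O(1)}(R/\varepsilon)^{O(\log L)}$ |
| 1-Lipschitz, e.g. ReLU | $O(R^2/\varepsilon^2)$ | $n^{O(1)}\exp(O(LR^2/\varepsilon^2))$ |

Constants in the table may depend on $\sigma$ and on the bounds for scale and bias. For the second row, $\phi''$ is a Fourier integral with an amplitude of Gaussian decay. The squared moduli of the Hermite coefficients of $e^{\mathrm i\lambda t}$ are Poisson$(\lambda^2)$ probabilities, so $\theta_D$ decays geometrically. For the third row, the Hermite coefficients satisfy $\sum_d d\,c_d^2\le1$.

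## 4 Locating a Tensor from a Few Contractions

Let $A(g)$ be a matrix depending linearly on $g$. A classical lemma of Flanders [11] says that if $A(g_1)$ has maximal rank, then every $A(g_0)$ maps the kernel of $A(g_1)$ into its range. In terms of orthogonal projectors, $PA(g_1)=0$ and $A(g_1)Q=0$ imply $PA(g_0)Q=0$.

We need a stable version that can be iterated $D$ times. It must be linear in the error, since a loss $\delta\mapsto\delta^{1/2}$ would put $2^D$ in the exponent. Its constant must not involve the rank $r$, since that would cost $r^D$. Several random evaluations provide both properties.

**Theorem 3** (stable span inequality). *Let $A$ be a linear map from $\mathbb R^n$ to real matrices, and let $g_0,\dots,g_s\sim\gamma$ be independent. Let $P,Q$ be orthogonal projectors that are arbitrary measurable functions of $g_1,\dots,g_s$. Put*
$$\delta^2=\mathbb E\sum_{a=1}^s\big(\|PA(g_a)\|^2+\|A(g_a)Q\|^2\big).$$
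*Then, for every integer $m\ge2$,*
$$\mathbb E\|PA(g_0)Q\|^2\le Cs^4m^3\,\delta^2+Cs\,m^{-s/2}\,\mathbb E\|A(g_0)\|_1^2 .$$

*Proof.* See Appendix A.3. □

The theorem rests on a deterministic inequality for matrix pencils.

**Lemma 2.** *Let $A_0,\dots,A_s$ be real matrices of equal size, let $m\ge2$, and let $\mathcal G=\{0,\frac1m,\dots,\frac{m-1}m\}^s$. For $t\in\mathcal G$, let $P_t,Q_t$ be orthogonal projectors, and put*
$$d_t^2=\sum_{a=1}^s\big(\|P_t(A_a-t_aA_0)\|^2+\|(A_a-t_aA_0)Q_t\|^2\big).$$
*Then, with averages taken over $\mathcal G$,*
$$\operatorname{avg}_t\|P_tA_0Q_t\|^2\le640\,s^2m^3\operatorname{avg}_t d_t^2+12\,m^{-s/2}\|A_0\|_1^2 .$$

*Proof.* See Appendix A.2. □

To pass from matrices to tensors, take $s$ trains of order $j\ge1$ and rank $\rho$. Let $\mathcal U_l\subseteq(\mathbb R^n)^{\otimes l}$ be spanned by the entries of all their left partial products $G_1\cdots G_l$. Let $\mathcal V_l\subseteq(\mathbb R^n)^{\otimes(j-l)}$ be spanned by the entries of their right partial products $G_{l+1}\cdots G_j$. Put $\mathcal U_0=\mathcal V_j=\mathbb R$.

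These spaces have dimension at most $s\rho$. They contain the column and row spaces of the $l$th unfoldings of the given trains, and $\mathcal U_l\subseteq\mathcal U_{l-1}\otimes\mathbb R^n$. Define
$$\mathcal T=\sum_{l=1}^j\mathcal U_{l-1}\otimes\mathbb R^n\otimes\mathcal V_l . \tag{7}$$
For one minimal train, this is the tangent space described in [13].

**Lemma 3.** *Let $P_l,Q_l$ project onto $\mathcal U_l^\perp,\mathcal V_l^\perp$. Every tensor $T$ of order $j$ satisfies*
$$\operatorname{dist}(T,\mathcal T)^2\le\sum_{l=1}^{j-1}\|P_lM_l(T)Q_l\|^2 .$$

*Proof.* See Appendix A.4. □

## 5 Algorithmic Aspects

### 5.1 Problem Reformulation

Write $\partial_g$ for the derivative in direction $g$. For a multi-index $\alpha\in\mathbb N_0^K$, define
$$p_{\alpha,j}=\partial_{g_1}^{\alpha_1}\cdots\partial_{g_K}^{\alpha_K}f_{j+|\alpha|},\qquad T_{\alpha,j}=\mathsf C(p_{\alpha,j}).$$
Taylor's formula gives
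$$f_{\le D}(B\xi+z)=\sum_{|\alpha|+j\le D}\frac{(\eta\xi)^\alpha}{\alpha!}\,\langle T_{\alpha,j},\mathbf h_j(z)\rangle . \tag{8}$$

We learn these tensors in increasing order of $j$. The tensor $T_{\alpha+e_a,j-1}$ is the contraction of $\mathsf X(p_{\alpha,j})$ with $g_a$. If $\alpha_a=0$, then $g_a$ is independent of $p_{\alpha,j}$. Thus the previous stage supplies estimates of at least $s=K-D$ independent Gaussian contractions, as Theorem 3 requires.

### 5.2 Estimation and Rounding

Let $\ell_i$ be the orthonormal Legendre polynomials on $[-1,1]$. For $|\alpha|\le D$, put
$$q_\alpha(t)=\prod_{a=1}^K\ \sum_{i=0}^{2K}\frac{\ell_i^{(\alpha_a)}(0)}{\alpha_a!}\,\ell_i(t_a)$$
on $[-1,1]^K$, and $q_\alpha=0$ elsewhere. We have $|\ell_i|\le\sqrt{i+1/2}$, and Markov's inequality for polynomials gives $|\ell_i^{(k)}|\le i^{2k}\sqrt{i+1/2}$. Hence
$$\int q_\alpha(t)\,t^\beta\,dt=\mathbf 1_{\alpha=\beta}\quad(|\beta|\le2K),\qquad\sup|q_\alpha|\le(2K+1)^{2K+2D}. \tag{9}$$

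Let $\varphi_K$ be the standard Gaussian density on $\mathbb R^K$, and let $0<\kappa\le1/4$. From one observation we form the train
$$Y_{\alpha,j}=\frac{\alpha!\;q_\alpha(\xi/\kappa)}{(\eta\kappa)^{|\alpha|}\,\kappa^K\,\varphi_K(\xi)}\;y\;\mathbf h_j(z). \tag{10}$$
It is a nearly unbiased estimate of $T_{\alpha,j}$. Its total variance grows like $n^j$, so we use only its projection on a small subspace.

To keep ranks bounded we use the rounding of [19]. Given $Z=Z_0$ of order $j$, obtain $Z_l$ for $l=1,\dots,j-1$ by keeping the $\rho$ largest singular values of $M_l(Z_{l-1})$. The result, $\operatorname{round}_\rho(Z)$, is a train of rank $\rho$. It is computable in polynomial time from a train for $Z$.

The next estimate requires no spectral gap. The argument is close to the improper learning analysis in [4].

**Lemma 4.** *For all tensors $T,Z$ of order $j$,*
$$\|T-\operatorname{round}_\rho(Z)\|^2\le2\|T-Z\|^2+3\rho^{-1/2}\Big(\sum_{l=0}^j\|M_l(T)\|_1\Big)^2 .$$

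*Proof.* See Appendix A.5. □

### 5.3 The Algorithm

---

**Algorithm 1**

**Input:** $D$, the loadings $B$, and parameters $\rho,\kappa,N$.

For $j=0,\dots,D$ and each $\alpha$ with $|\alpha|\le D-j$:

1. If $j\le1$, let $\mathcal S$ be the space of all tensors of order $j$. Otherwise take the first $s=K-D$ indices $a$ with $\alpha_a=0$. Form the space $\mathcal T$ in (7) from the trains $\hat T_{\alpha+e_a,j-1}$, and put $\mathcal S=W_j\circ(\mathbb R^n\otimes\mathcal T)$.
2. Average $Y_{\alpha,j}$ over $N$ fresh observations. Let $Z$ be the orthogonal projection of the average on $\mathcal S$.
3. Set $\hat T_{\alpha,j}=\operatorname{round}_\rho(Z)$.

**Output:** the right side of (8) with $\hat T_{\alpha,j}$ in place of $T_{\alpha,j}$. Here $\xi,z$ are computed from $x$ by (4), using one fixed draw of $\zeta$.

---

Both main theorems follow from the next statement.

**Proposition 1.** *Let $f\in L^2(\gamma)$ and $S\ge R$. Suppose that:*

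*(a) $\mathbb E_{B,z}\,f(B\xi+z)^4\le S^4$ for every $\xi\in[-1,1]^K$;*

*(b) $\mathbb E_B\|M_l(T_{\alpha,j})\|_1^2\le S^2$ whenever $|\alpha|+j\le D$ and $0\le l\le j$;*

*(c) for all $j\le D$, $\kappa\le1/4$ and $\xi\in[-\kappa,\kappa]^K$,*
$$\mathbb E_B\Big\|[f(B\xi+\cdot)]_j-\sum_{|\beta|\le2K}\frac{(\eta\xi)^\beta}{\beta!}\,p_{\beta,j}\Big\|_{L^2(\gamma)}^2\le S^2(2\kappa)^{4K}.$$

*Then, for suitable parameters, Algorithm 1 has cost $(nS/\varepsilon)^{O(1)}(K/\sigma)^{O(K)}$ and achieves $\mathbb E(\hat f(x)-f_{\le D}(x))^2\le\varepsilon^2$.*

*Proof.* See Appendix A.6. □

## 6 The Factors Are Needed

The two results of this section adapt standard arguments; compare [12].

In the *$k$-sparse noisy parity problem*, one sees uniform vectors $u\in\{\pm1\}^n$ with labels $y\in\{\pm1\}$. The task is to distinguish independent uniform labels from labels with $\mathbb E[y\mid u]=\frac12\prod_{i\in I}u_i$, where $I$ is an unknown set of size $k$. For fixed $k$, known algorithms take time $n^{\Theta(k)}$; see [21].

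**Proposition 2.** *Suppose that, for $B=0$, sinusoidal networks with $R=\Lambda=1$ can be learned to expected absolute error $\varepsilon$ in time $(n/\varepsilon)^{O(1)}$. Then $k$-sparse noisy parity can be solved in time $n^{O(1)}k^{O(k)}$.*

*Proof.* See Appendix A.9. □

A *correlational learner* knows $B$ and submits functions $\psi$ with $\mathbb E_x\psi(x)^2\le1$. It receives $\mathbb E[y\psi(x)\mid B]$ up to an adversarial error, called the tolerance. Algorithm 1 uses its samples only to estimate such correlations.

**Proposition 3.** *Fix any $D,K\ge1$ and $\sigma$, and let $n\to\infty$. There is a random polynomial $f$ of degree $D$, independent of $B$ and with $\Omega(f)\le C_Dn^{K+1}$, that has the following property. Every correlational learner making at most $n^{D/8}$ queries of tolerance $n^{-D/8}$ has root mean square error at least $1/2$ with probability $1-o(1)$.*

*Proof.* See Appendix A.10. □

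Thus a correlational learner whose exponents in $n$ and $R$ are independent of $D$ needs a number of factors at least proportional to $D$.

## 7 Conclusion

With $O(D)$ generic factors in the inputs, a bound on the sum of nuclear norms makes degree-$D$ regression efficient for every target. The result assumes a Gaussian design with known covariance, and its exponents are too large for direct practical use. For erf and GELU networks, the bound misses polynomial time by a factor $\log\log(R/\varepsilon)$ in the exponent. It remains open whether $D^{O(D)}$ can be lowered to $2^{O(D)}$, and whether one can compete with the best low-rank model when the regression function is arbitrary.

## A Proofs

### A.1 Proof of Lemma 1

For $l=0$, the left side is $\|f_j\|_{L^2(\gamma)}\le\|M_n^1(f)\|_1$.

For $l\ge1$, partition the nondecreasing words by the letter $k=i_l$ and by the numbers $b,b'$ of occurrences of $k$ in the first $l$ and the last $j-l$ positions. Each class is a rectangular block of $M_l(\mathsf C(f_j))$.

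Within a block, the row determines $\nu_{\le k}$ injectively, with $\nu_k=b+b'$. The column determines $\nu_{>k}$ injectively. The block is therefore a submatrix of $M_k^1(f)$ in the Hermite bases, and its nuclear norm is at most $\|M_k^1(f)\|_1$. For each $k$ there are at most $(j+1)^2$ blocks. The triangle inequality completes the proof.

### A.2 Proof of Lemma 2

By homogeneity, assume $\|A_0\|_1=1$. Put $H=m^s$, $r=\lceil\sqrt H\rceil$ and $d^2=\sum_td_t^2$.

Fix $\theta>0$. Let the columns of $U_t$ and $V_t$ be the left and right singular vectors of $P_tA_0Q_t$ with singular value above $\theta$. Then $P_tU_t=U_t$ and $Q_tV_t=V_t$. Concatenate them as $U=[U_t]_t$ and $V=[V_t]_t$, and let $k=k(\theta)$ be the number of columns of each. Thus $\|U\|=\|V\|=\sqrt k$.

Consider the block matrix $G=U^\top A_0V$. Its block diagonal part $G_0$ is a $k\times k$ diagonal matrix with entries above $\theta$. We show that $G$ is close both to $G_0$ and to a matrix of rank $r$, which will bound $k$.

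*Closeness to $G_0$.* Let $J_a$ be the diagonal matrix equal to $t_a$ on block $t$. Block $(t,t')$ of the commutator $[J_a,G]$ is
$$(t_a-t_a')\,U_t^\top A_0V_{t'}=U_t^\top\big((A_a-t'_aA_0)V_{t'}\big)-\big(U_t^\top(A_a-t_aA_0)\big)V_{t'} .$$
Hence $[J_a,G]=U^\top E_a'-E_aV$, where $E_a'$ concatenates the matrices $(A_a-t'_aA_0)V_{t'}$ and $E_a$ stacks the matrices $U_t^\top(A_a-t_aA_0)$. By the definition of $d$, we have $\sum_a(\|E_a\|^2+\|E_a'\|^2)\le d^2$. The inequality $\|XY\|_1\le\|X\|\|Y\|$ and Cauchy–Schwarz give
$$\sum_a\|[J_a,G]\|_1\le\sqrt{2sk}\;d .$$

Define
$$\Phi_a(X)=\frac1m\sum_{l=0}^{m-1}e^{2\pi\mathrm ilJ_a}\,X\,e^{-2\pi\mathrm ilJ_a}.$$
This map deletes exactly the blocks with $t_a\ne t'_a$, and it does not increase the nuclear norm. Differentiating $e^{\mathrm iuJ_a}Ge^{-\mathrm iuJ_a}$ in $u$ shows that the $l$th term differs from $G$ by at most $2\pi l\,\|[J_a,G]\|_1$. Thus $\|G-\Phi_a(G)\|_1\le\pi m\|[J_a,G]\|_1$. Since $G_0=\Phi_1\cdots\Phi_s(G)$, telescoping yields
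$$\|G-G_0\|_1\le\pi m\sqrt{2sk}\;d . \tag{11}$$

*Closeness to rank $r$.* Write $A_0=A'+A''$ with $\operatorname{rank}A'\le r$ and $\|A''\|_{\rm op}\le1/r$. Then $\|U^\top A''V\|_1\le k/r$. By the Eckart–Young–Mirsky theorem, the nuclear distance from $G_0$ to any matrix of rank at most $r$ is at least $\theta(k-r)$. Together with (11), this gives
$$\theta(k-r)\le k/r+\pi m\sqrt{2sk}\;d .$$
If $\theta\ge4/r$ and $k\ge2r$, it follows that $\theta k/4\le\pi m\sqrt{2sk}\,d$. Therefore
$$k(\theta)\le2r+32\pi^2sm^2d^2/\theta^2\qquad(\theta\ge4/r).$$

*Integration.* Each $P_tA_0Q_t$ has nuclear norm at most 1. So $\theta k(\theta)\le H$ for all $\theta$, and $k(\theta)=0$ for $\theta\ge1$. Splitting the integral at $4/r$, we obtain
$$\sum_t\|P_tA_0Q_t\|^2=\int_0^12\theta\,k(\theta)\,d\theta\le\frac{8H}r+2r+64\pi^2sm^2d^2\log r .$$
Divide by $H$, and use $\sqrt H\le r\le2\sqrt H$ and $\log r\le sm$.

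### A.3 Proof of Theorem 3

Let $\Gamma=[g_0,\dots,g_s]$ and $A_a=A(g_a)$. For each $t\in\mathcal G$, fix an orthonormal basis $o_0,\dots,o_s$ of $\mathbb R^{s+1}$ with $o_0=(1,t)/\|(1,t)\|$. The vectors $\Gamma o_0,\dots,\Gamma o_s$ are again independent standard Gaussians.

Let $P_t,Q_t$ be the values of $P,Q$ at $(\Gamma o_1,\dots,\Gamma o_s)$, and put
$$\delta_t^2=\sum_{a=1}^s\big(\|P_tA(\Gamma o_a)\|^2+\|A(\Gamma o_a)Q_t\|^2\big).$$
For every $t$, we then have
$$\mathbb E\delta_t^2=\delta^2,\qquad\mathbb E\|P_tA(\Gamma o_0)Q_t\|^2=\mathbb E\|PA(g_0)Q\|^2 .$$

If $u\perp(1,t)$, expanding $u$ in $o_1,\dots,o_s$ and applying Cauchy–Schwarz gives
$$\|P_tA(\Gamma u)\|^2+\|A(\Gamma u)Q_t\|^2\le\|u\|^2\delta_t^2 .$$
Taking $u=e_a-t_ae_0$ shows that $d_t^2\le2s\,\delta_t^2$ in Lemma 2.

Next, write $e_0=o_0/\|(1,t)\|+u$, where $u\perp o_0$ and $\|u\|\le1$. Since $\|(1,t)\|^2\le s+1$,
$$\|P_tA(\Gamma o_0)Q_t\|^2\le2(s+1)\big(\|P_tA_0Q_t\|^2+\delta_t^2\big).$$
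Average over $t$, apply Lemma 2 for each value of $\Gamma$, and take expectations.

### A.4 Proof of Lemma 3

Let $\Pi_l$ project onto $\mathcal U_l\otimes(\mathbb R^n)^{\otimes(j-l)}$. These projectors decrease from $\Pi_0=I$, so
$$T=\Pi_{j-1}T+\sum_{l=1}^{j-1}(\Pi_{l-1}-\Pi_l)T .$$
The first term lies in $\mathcal T$. The projector $\Pi_{l-1}-\Pi_l$ acts only on the first $l$ modes. Projecting the remaining modes of the $l$th summand on $\mathcal V_l$ gives an element of $\mathcal U_{l-1}\otimes\mathbb R^n\otimes\mathcal V_l\subseteq\mathcal T$.

The remainders $(\Pi_{l-1}-\Pi_l)(I\otimes Q_l)T$ are mutually orthogonal. The $l$th has norm at most $\|P_lM_l(T)Q_l\|$.

### A.5 Proof of Lemma 4

The retained left singular spaces are nested. Hence $\hat Z=\operatorname{round}_\rho(Z)$ is an orthogonal projection of $Z$, and
$$\|T-\hat Z\|^2\le\|T-Z\|^2+2\langle T,Z-\hat Z\rangle .$$
Moreover, $Z-\hat Z=\sum_l(Z_{l-1}-Z_l)$ and $\|M_l(Z_{l-1}-Z_l)\|_{\rm op}\le\|Z\|/\sqrt\rho$.

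Put $\omega=\sum_l\|M_l(T)\|_1\ge\|T\|$. Duality of the nuclear and operator norms gives
$$2\langle T,Z-\hat Z\rangle\le2\rho^{-1/2}\omega\,(\omega+\|T-Z\|)\le\|T-Z\|^2+3\rho^{-1/2}\omega^2 .$$

### A.6 Proof of Proposition 1

Rescale so that $S=1$. Let $m\ge2$ be an integer to be chosen, and put $\rho=m^s$. Define
$$\mathcal E_j=\max_{|\alpha|\le D-j}\mathbb E\|\hat T_{\alpha,j}-T_{\alpha,j}\|^2 .$$

*Approximation.* Fix $(\alpha,j)$ with $j\ge2$, and write $p=p_{\alpha,j}$. The entries of $W_j$ lie in $[0,1]$. By (2) and Lemma 3, for a fresh $g_0\sim\gamma$,
$$\operatorname{dist}(T_{\alpha,j},\mathcal S)^2\le\operatorname{dist}(\mathsf X(p),\mathbb R^n\otimes\mathcal T)^2=\mathbb E_{g_0}\operatorname{dist}(\mathsf C(\partial_{g_0}p),\mathcal T)^2\le\sum_{l=1}^{j-2}\mathbb E_{g_0}\|P_lA_l(g_0)Q_l\|^2,$$
where $A_l(g)=M_l(\mathsf C(\partial_gp))$.

Represent all earlier observations as measurable functions of $B$ and an independent random seed. Condition on the seed and on the columns of $B$ other than the $s$ chosen in step 1. This fixes the linear map $A_l$, because $p$ involves only columns with $\alpha_a>0$. The projectors $P_l,Q_l$ are functions of the $s$ chosen columns. Theorem 3 therefore applies conditionally.

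For a chosen index $a$, we have $A_l(g_a)=M_l(T_{\alpha+e_a,j-1})$. Both $P_l$ and $Q_l$ annihilate $M_l(\hat T_{\alpha+e_a,j-1})$. After removing the conditioning, the mean of $\delta^2$ is thus at most $2s\,\mathcal E_{j-1}$. Also $A_l(g_0)$ has the law of $A_l(g_a)$, so (b) bounds its nuclear norm. We obtain
$$\mathbb E\operatorname{dist}(T_{\alpha,j},\mathcal S)^2\le CK^6m^3\,\mathcal E_{j-1}+CK^2m^{-s/2}. \tag{12}$$
For $j\le1$ the distance is zero.

*Estimation.* By (10),
$$\mathbb E[Y_{\alpha,j}\mid B]=\frac{\alpha!}{(\eta\kappa)^{|\alpha|}}\int q_\alpha(t)\;\mathsf C\big([f(\kappa Bt+\cdot)]_j\big)\,dt .$$
By (9), the Taylor polynomial in (c) contributes exactly $T_{\alpha,j}$. Condition (c) and Minkowski's inequality then give
$$\big(\mathbb E\|\mathbb E[Y_{\alpha,j}\mid B]-T_{\alpha,j}\|^2\big)^{1/2}\le(K/\sigma)^{O(K)}\kappa^K .$$

Let $X$ be a unit tensor depending on $B$ and the earlier observations. The polynomial $\langle X,\mathbf h_j(z)\rangle$ has degree at most $j$ and $L^2(\gamma)$ norm at most 1. By Gaussian hypercontractivity, its $L^4(\gamma)$ norm is at most $3^{j/2}$. Using $\mathbb E[y^2\mid x]\le f(x)^2+1$, condition (a) and Cauchy–Schwarz, we get
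$$\mathbb E\langle X,Y_{\alpha,j}\rangle^2\le(K/\sigma)^{O(K)}\kappa^{-4K}.$$

The space $\mathcal S$ has dimension at most $\Delta=Dn^2s^2\rho^2$. Given $B$, it is independent of the fresh observations. Summing variances over an orthonormal basis of $\mathcal S$ shows that
$$\mathbb E\|Z-\Pi_{\mathcal S}T_{\alpha,j}\|^2\le(K/\sigma)^{O(K)}\big(\kappa^{2K}+\Delta\,\kappa^{-4K}/N\big). \tag{13}$$
Choose $\kappa=(\sigma/K)^{C_1}/m$ and then $N=\lceil n^2(mK/\sigma)^{C_2K}\rceil$, with large enough constants. The right side of (13) is then at most $m^{-s/2}$.

*Recursion.* Combining (12), (13), Lemma 4 and (b) gives
$$\mathcal E_j\le CK^6m^3\,\mathcal E_{j-1}+CK^2m^{-s/2},\qquad\mathcal E_{-1}=0 .$$
Since $s=K-D$ and $D\le K/9$, it follows that
$$\max_{j\le D}\mathcal E_j\le K^{O(K)}m^{3D-s/2}\le K^{O(K)}m^{-K/9}.$$

Averaged over $x$ and $\zeta$, the test pair $(\xi,z)$ is standard Gaussian and independent of $B$ and the training data. The sum (8) has $K^{O(K)}$ terms, and each monomial $\xi^\alpha$ in it has $L^2$ norm $K^{O(K)}$. Hence
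$$\mathbb E(\hat f(x)-f_{\le D}(x))^2\le K^{O(K)}m^{-K/9}.$$
This is at most $\varepsilon^2$ for $m=\lceil K^{C_3}\varepsilon^{-18/K}\rceil$. For this choice, $m^K\le K^{O(K)}\varepsilon^{-18}$.

*Cost.* The space $\mathcal S$ has an explicit spanning set of at most $\Delta$ trains, each of rank at most $n(D+1)\rho$. Step 2 computes inner products of trains and solves a linear system. Its result is a train of polynomial rank, which step 3 rounds. Each of the $K^{O(K)}$ iterations therefore takes time polynomial in $n,K,\rho$ and $N$. This gives the stated cost, which also covers evaluation of $\hat f$.

### A.7 Proof of Theorem 1

We verify the conditions of Proposition 1 with $S=R(K/\sigma)^{O(K)}$. The remainder in (c) is zero.

For $t\in[-1,1]^K$, the vector $\mu=Bt$ has law $\gamma_v$ with $v\le1$, so $\mu+z\sim\gamma_{1+v}$. Hypercontractivity bounds the $L^4(\gamma_{1+v})$ norm of $f$ by $3^{D/2}R$. This proves (a).

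For (b), take a singular value expansion $f=\sum_i\lambda_i\,u_i\otimes u_i'$ of $M_k^{1+v}(f)$. Then
$$\|M_k^1(f(\mu+\cdot))\|_1\le\sum_i\lambda_i\,\|u_i(\mu_{\le k}+\cdot)\|\,\|u_i'(\mu_{>k}+\cdot)\|,$$
with standard Gaussian $L^2$ norms on the right. Since $\mu_{\le k}$ and $\mu_{>k}$ are independent, each product of norms has second moment 1. Lemma 1 and Minkowski's inequality give
$$\big(\mathbb E_B\|M_l(\mathsf C([f(Bt+\cdot)]_j))\|_1^2\big)^{1/2}\le(D+1)^2R .$$
By (8) and (9),
$$T_{\alpha,j}=\alpha!\,\eta^{-|\alpha|}\int q_\alpha(t)\,\mathsf C([f(Bt+\cdot)]_j)\,dt .$$
A second use of Minkowski's inequality proves (b). Since $f=f_{\le D}$, the theorem follows.

### A.8 Proof of Theorem 2

We first verify the conditions of Proposition 1 with $S=nRK^{O(K)}$. Write $\phi_k=\sum_dc_{k,d}h_d$, so that $\sum_dc_{k,d}^2\le4$. Condition (a) follows from the growth bound in (6).

With $d=j+|\alpha|$, we have
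$$p_{\alpha,j}=\sqrt{d!/j!}\,\sum_ka_kc_{k,d}\prod_{b=1}^K\langle w_k,g_b\rangle^{\alpha_b}\;h_j(\langle w_k,\cdot\rangle).$$
Each function $h_j(\langle w,\cdot\rangle)$ has norm 1, and its unfoldings have rank at most $j+1$. Lemma 1 and Gaussian moment bounds give (b).

For (c), use the expansion
$$[\phi_k(\langle w_k,\mu+\cdot\rangle)]_j=\sum_{t\ge0}c_{k,j+t}\,\frac{\sqrt{(j+t)!/j!}}{t!}\,\langle w_k,\mu\rangle^t\,h_j(\langle w_k,\cdot\rangle).$$
It holds for polynomials and extends by continuity to the Gaussian $L^2$ space. For $\mu=B\xi$, the variable $\langle w_k,\mu\rangle$ is centered Gaussian with variance at most $\kappa^2$. Thus term $t$ has root mean square norm at most
$$2\binom{j+t}t^{1/2}\Big(\frac{(2t-1)!!}{t!}\Big)^{1/2}\kappa^t\le2^{1+j/2}(2\kappa)^t .$$
Summing over $t>2K$ and over $k$ proves (c).

It remains to bound $f-f_{\le D}$, which we do one neuron at a time. Given $B$, the variable $X=\langle w,x\rangle$ has law $N(0,1+v)$. Here $v=\|B^\top w\|^2$ has the law of $\sigma^2\chi^2_K/K$. Mehler's formula gives, for small $u$,
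$$\sum_du^d\,\mathbb E[h_d(X)^2\mid v]=\big((1-u)(1-(1+2v)u)\big)^{-1/2}.$$
Comparing coefficients with $(1-(1+2v)u)^{-1}$, we find
$$\mathbb E[h_d(X)^2\mid v]\le(1+2v)^d . \tag{14}$$

*General activations.* If $v\le1/2$, the density of $N(0,1+v)$ relative to $N(0,1)$ has $L^2$ norm $(1-v^2)^{-1/4}\le2$. The conditional mean of $|(\phi-\phi_{\le D})(X)|$ is then at most $2\theta_D$.

For every $v$, the growth bound and (14) show that this conditional mean is at most $4\sqrt{D+1}\,e^{Dv}$. Since $\sigma\le1/2$, the event $v>1/2$ implies $\chi_K^2>2K$. Also $Dv\le\chi_K^2/36$. Hence
$$\mathbb E\big[e^{Dv}\mathbf 1_{v>1/2}\big]\le e^{-4K/9}\,\mathbb Ee^{\chi_K^2/4}=e^{-4K/9}2^{K/2}\le e^{-K/11}.$$
Summing with weights $|a_k|$ proves the first claim.

*Sinusoids.* Here $|c_d|\le\Lambda^d/\sqrt{d!}\le(e\Lambda^2/d)^{d/2}$. Since $\mathbb E(\chi_K^2)^d\le(K+2d)^d$, for $d>D$ we have
$$\mathbb E(1+2v)^d\le(3+4d/K)^d\le(4d/D)^d .$$
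By (14), the root mean square of $(\phi-\phi_{\le D})(X)$ is at most
$$\sum_{d>D}(11\Lambda^2/D)^{d/2}\le(11\Lambda^2/D)^{D/2}.$$
This proves the second claim.

### A.9 Proof of Proposition 2

Given $(u,y)$, draw the coordinates $x_i$ independently, with densities $1+u_i\sin(t/\sqrt k)$ relative to $N(0,1)$. Then $x\sim\gamma$. Given $x$, the signs $u_i$ are independent with means $\sin(x_i/\sqrt k)$. In the parity case,
$$\mathbb E[y\mid x]=f(x)=\tfrac12\prod_{i\in I}\sin(x_i/\sqrt k).$$
The product-to-sum formula writes $f$ as a sinusoidal network with $\Lambda=1$ and total weight $1/2$. Moreover, $\mathbb E|f|\ge b:=\frac12(c/\sqrt k)^k$ for an absolute $c>0$.

Run the learner with $\varepsilon=b/40$. In the parity case, with probability at least $9/10$,
$$\mathbb E[y\operatorname{sign}\hat f(x)]\ge\mathbb E|f|-2\,\mathbb E|f-\hat f|\ge b/2 .$$
With independent labels, this correlation is zero. The two cases can be separated with $O(b^{-2})=k^{O(k)}$ further samples.

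### A.10 Proof of Proposition 3

Constants here may depend on $D$ and $K$. Put $H_w(x)=h_D(\langle w,x\rangle)$, and let $f=\sum_{k\le n^K}H_{w_k}$ with independent uniform unit vectors $w_k$. Then (1) gives $\Omega(f)\le C_Dn^{K+1}$.

With probability $1-o(1)$, we have $\|B\|_{\rm op}\le2\sqrt n$. Let $\Pi$ project onto the range of $B$. A uniform unit vector satisfies $\|\Pi w\|\le1/(2n)$ with probability at least $cn^{-K/2}$. So, with probability $1-o(1)$, some $w_k$ does. Call the first such vector $w$, and reveal its index and all the other vectors to the learner.

The conditional law of $w$ is invariant under rotations of $\ker\Pi$, and $\|B^\top w\|^2\le1/n$. Let $w'$ be an independent copy from this law. Wick's formula gives
$$|\mathbb E_x\,H_w(x)H_{w'}(x)|\le C\big(|\langle w,w'\rangle|+1/n\big)^D,$$
because each of the $D$ pairs in a pairing contributes either the covariance $w^\top\Sigma w'$ or an excess variance of at most $1/n$.

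The mean square of the right side is at most $Cn^{-D}$. Thus the operator $\mathbb E_w[H_w\otimes H_w]$ on $L^2(N(0,\Sigma))$ has Hilbert–Schmidt norm at most $Cn^{-D/2}$. For every fixed $\psi$ of norm at most 1, Markov's inequality gives
$$\mathbb P_w\big(|\langle\psi,H_w\rangle|>n^{-D/8}\big)\le Cn^{-D/4}. \tag{15}$$

Answer all queries as if the target were $f-H_w$. The queries and the output are then conditionally independent of $w$. By (15) and a union bound, all the answers are valid for $f$ with probability $1-o(1)$.

Finally, apply (15) to the direction of $\hat f-(f-H_w)$. Since $\|H_w\|\ge1$, we get $\|\hat f-f\|^2\ge1-n^{-D/4}$ with probability $1-o(1)$.
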